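# Distinguishability of Coupling Priors for Boltzmann Machines in an External Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes likelihood of a fully connected Boltzmann machine has been argued to be nearly the same for Gaussian and Laplace priors on the couplings. We determine when this equivalence fails for $n$ spins in a nonzero uniform field. We assume a replica-symmetry condition, which holds for every field if the coupling variance $\gamma/n$ has $\gamma<1/4$. The laws of $N$ data points under the two priors then merge in total variation if and only if $N=o(\sqrt n)$. For $N\sim c\sqrt n$, the log Bayes factor is asymptotically an affine function of one explicit statistic and has a Gaussian limit. For unskewed priors with regular densities whose moments first differ at order $k$, the threshold is $n^{1-2/k}$. Skewness behaves differently: for small $\gamma$, three data points already detect it better than chance.

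## I. Introduction

A *Boltzmann machine* [1] is an Ising model whose parameters are inferred from observed configurations. The *empirical Bayes method* integrates the couplings against a prior and uses the resulting *evidence* to select that prior. Gaussian and Laplace priors correspond to $L_2$ and $L_1$ regularization, respectively.

Yasuda and Obuchi [2] evaluated the evidence by the replica method and the Plefka expansion. They argued perturbatively that the two priors give approximately the same evidence, and their numerical results for the two nearly coincide. This raises a question: how many data points are needed before any method can tell which prior generated the couplings?

This is a question of disorder universality for the Sherrington–Kirkpatrick model, whose limiting free energy is universal [3]. The closest earlier result is that of Auffinger and Chen [4], who proved universality of the law of finitely many replicas, at every temperature and field, when four moments match. If the moments first differ at order $k$, their bound is of order $N^kn^{2-k/2}$. For the Laplace prior, it does not vanish even at $N=1$. Weaker moment conditions suffice for the Ghirlanda–Guerra identities and spin distributions of generic mixed models [5], and for the overlap law at the zero-field critical point [6]. These results do not give a threshold in $N$.

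In this study, we find the threshold and the limiting Bayes factor in a nonzero field, for regular priors and under replica symmetry. The field creates the main difficulty. It makes the $n$ couplings at each site act coherently, so a direct second-moment calculation stops at $N=n^{1/4}$. We remove the coherent terms by observing that a uniform shift of one row of couplings imitates a local field. The other tools are Lindeberg replacement [3, 4, 7], the cavity method [8], and Hoeffding's decomposition [9]. We also use a limit law for spin covariances, which was found for Gaussian couplings at sufficiently high temperature by Hanen [10]; see also Ref. [11].

Section II states the results. Section III proves the threshold theorem using three estimates derived in Appendices A–C, and Sec. IV discusses open problems. Skewed priors are treated in Appendix D.

## II. Boltzmann Machine and Comparison of Priors

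### A. Model and prior distributions

Fix $H\ne0$ and $\gamma>0$. For $S\in\{-1,+1\}^n$, let
$$P(S\mid J):=\frac1{Z(J)}\exp\Big(H\sum_iS_i+\sum_{i<j}J_{ij}S_iS_j\Big).$$
The couplings are $J_{ij}=b\,\xi_{ij}$, where $b:=\sqrt{\gamma/n}$ and the $\xi_{ij}$ are independent with law $p$. A dataset $\mathcal D$ consists of $N$ independent samples from one unobserved $J$. Its likelihood and evidence are
$$L:=\prod_{\mu=1}^NP(S^{(\mu)}\mid J),\qquad P_p(\mathcal D):=\mathbb E_pL .$$
The empirical Bayes likelihood function of Ref. [2] is $(nN)^{-1}\ln P_p(\mathcal D)$.

We call $p$ *standardized* if it has mean zero and variance one, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. We call it *regular* if, in addition, its third moment is zero and it has an absolutely continuous density whose score $\rho:=-p'/p$ has all moments. The Gaussian and Laplace priors are regular.

Let $G$ be a standard Gaussian variable, and let $q>0$ solve $q=\mathbb E\tanh^2h$, where $h:=H+\sqrt{\gamma q}\,G$. Put
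$$\bar m:=\mathbb E\tanh h\ne0,\qquad a_r:=\mathbb E\,\mathrm{sech}^{2r}h,\qquad v:=\frac{a_2}{1-\gamma a_2}.$$
We write $\langle\cdot\rangle$ for the Gibbs average and $R_{12}:=S^1\cdot S^2/n$ for the overlap of two replicas. Our replica-symmetry condition concerns the Gaussian prior only:
$$\gamma a_2<1,\qquad \sup_n n^{r/2}\,\mathbb E\langle|R_{12}-q|^r\rangle<\infty\quad\text{for every }r\ge1. \tag{RS}$$
It holds for every $H$ when $\gamma<1/4$, because $\mathbb E\langle e^{cn(R_{12}-q)^2}\rangle$ is then bounded for some $c>0$ [8, Theorem 1.4.1]. Chapter 13 of Ref. [8] treats a larger high-temperature region.

### B. Main results

Let $p_0,p_1$ be regular priors whose moments first differ at order $k\ge4$. Define
$$\Delta:=\int x^k(p_1-p_0)(dx),\qquad \lambda_n:=\frac{N^k}{n^{k-2}},\qquad W_p:=a_k^2\,\mathbb E\big(\sqrt\gamma\,\xi+\gamma\sqrt v\,G\big)^k,$$
where $\xi\sim p$ is independent of $G$. For $N\ge2k$, let $X_{ij}$ be the average of
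$$\prod_{s=1}^k\tfrac12\big(S_i^{(\mu_s)}-S_i^{(\nu_s)}\big)\big(S_j^{(\mu_s)}-S_j^{(\nu_s)}\big)$$
over all tuples of $2k$ distinct sample indices. It is an unbiased estimate of the $k$th power of the covariance of $S_i$ and $S_j$. Set
$$T:=n^{k/2}\binom n2^{-1}\sum_{i<j}X_{ij}.$$

**Theorem 1.** *Let $H\ne0$, assume* (RS), *and let $p_0,p_1$ be as above.*

*(i) If $\lambda_n\to0$, then $\|P_{p_1}-P_{p_0}\|_{\rm TV}\to0$.*

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, put*
$$\Theta:=\frac{\lambda\Delta\gamma^{k/2}}{2\,k!},\qquad \sigma^2:=\frac{\lambda\Delta^2\gamma^ka_k^2}{2\,k!}.$$
*Then, in probability under either prior,*
$$\ln\frac{P_{p_1}(\mathcal D)}{P_{p_0}(\mathcal D)}=\Theta\Big(T-\frac{W_{p_0}+W_{p_1}}2\Big)+o(1). \tag{1}$$
*This converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $p_0$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $p_1$. The total variation distance tends to $2\Phi(\sigma/2)-1$, where $\Phi$ is the standard normal distribution function.*

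*(iii) If $\lambda_n\to\infty$, the total variation distance tends to one.*

The exponent would suggest a threshold $n^{1/3}$ for $k=3$, but part (i) fails in that case.

**Theorem 2.** *There is a universal $\gamma_0>0$ with the following property. Let $H\ne0$ and $\gamma<\gamma_0$, and let $p$ be standardized with nonzero third moment. Then, already for $N=3$,*
$$\liminf_{n\to\infty}\|P_p-P_{\rm Gauss}\|_{\rm TV}>0.$$

## III. Statistical Mechanical Analysis

### A. Estimates for the Gibbs measure

Let $p_t:=(1-t)p_0+tp_1$ and $P_t:=P_{p_t}$. These priors are regular uniformly in $t\in[0,1]$, because $(x,y)\mapsto|x|^r/y^{r-1}$ is convex. Write
$$m_i:=\langle S_i\rangle,\qquad\eta_i:=S_i-m_i,\qquad\chi_{ij}:=\langle\eta_i\eta_j\rangle.$$

Norms $\|\cdot\|_r$ refer to the joint law of couplings and samples. We write $X\prec a$, or $X=O_\prec(a)$, if for each $r$ we have $\|X\|_r\le C_ra$ for large $n$, uniformly in $t$ and in site indices. Taking a maximum over polynomially many such variables costs a factor $n^\varepsilon$, with $\varepsilon>0$ arbitrary.

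The next three lemmas hold under (RS) for every regular prior $p$. They allow $b^2=\gamma/n+O(n^{-2})$, so they also apply after a fixed number of sites are deleted.

**Lemma 1.** *We have $R_{12}-q\prec n^{-1/2}$. Moreover, $\eta^1\cdot\eta^2$, $m\cdot\eta$, and $\sum_{l\in B}(S_l-\bar m)$ are $O_\prec(\sqrt n)$, where $B$ is any deterministic set of sites.*

**Lemma 2.** *Delete a set $A$ of fixed size, and mark the remaining system by a superscript $0$. For $u\in A$, put $\mathbf J_u:=(J_{ul})_{l\notin A}$ and $h_u:=H+\mathbf J_u\cdot m^0$. For distinct $u,u'\in A$,*
$$m_u=\tanh h_u+O_\prec(n^{-1/2}),$$
$$\chi_{uu'}=\mathrm{sech}^2h_u\,\mathrm{sech}^2h_{u'}\,\big(J_{uu'}+\mathbf J_u^{\top}\chi^0\mathbf J_{u'}\big)+O_\prec(n^{-3/4}).$$
*In particular, $\chi_{uu'}\prec n^{-1/2}$.*

**Lemma 3.** *The average of $(\sqrt n\,\chi_{ij})^k$ over $i<j$ converges in $L^2$ to $W_p$.*

### B. Interpolation between the priors

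Assume for now that $\lambda_n$ is bounded, so that $N\le Cn^{1-2/k}$.

A *kernel* is a function $f(J,S)$ with $\langle f\rangle=0$. Define the U-statistic of order $\ell$ by
$$U(f_1,\dots,f_\ell):=\sum_{\mu_1,\dots,\mu_\ell\text{ distinct}}\ \prod_{s=1}^{\ell}f_s(J,S^{(\mu_s)}),$$
with $U:=1$ when $\ell=0$. For kernels $f_s^e$ and weights $w_e(J)$ indexed by edges $e=\{i,j\}$,
$$\Big\langle\Big(\sum_ew_eU(f_1^e,\dots,f_\ell^e)\Big)^2\Big\rangle\le\ell!\,N^\ell\sum_{e,e'}w_ew_{e'}\prod_{s=1}^\ell\langle f_s^ef_s^{e'}\rangle. \tag{2}$$
Indeed, two index tuples contribute only if one is a permutation of the other. By the Cauchy–Schwarz inequality, the identity permutation gives the largest contribution.

Let $\partial$ be a derivative in a fixed direction of $J$, and put $g:=\partial\ln P(S\mid J)$. Then $\partial\langle f\rangle=\langle\partial f+gf\rangle$, so $\partial f+gf$ is a kernel whenever $f$ is. The product rule gives
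$$\partial\big[L\,U(f_1,\dots,f_\ell)\big]=L\Big[U(f_1,\dots,f_\ell,g)+\sum_sU(\dots,\partial f_s+gf_s,\dots)\Big]. \tag{3}$$

For $\partial_e:=\partial/\partial J_e$, the function $g$ is $f_e:=S_iS_j-\langle S_iS_j\rangle$. Iterating Eq. (3) expresses $\partial_e^rL/L$ as $U(f_e,\dots,f_e)$ of order $r$, plus U-statistics of lower order with bounded kernels. Hence $\sum_{\mathcal D}|\partial_e^rL|\le C_rN^{r/2}$ for every $J$.

We differentiate the product prior in $t$ and apply Taylor's formula around the actual value of $J_e$:
$$\begin{aligned}\partial_tP_t(\mathcal D)&=\sum_e\mathbb E_t\int L|_{J_e=bx}\,(p_1-p_0)(dx)\\&=\sum_{r=k}^{2k}\frac{b^r}{r!}\sum_e\mathbb E_t\big[\Delta_r(\xi_e)\,\partial_e^rL\big]+\mathrm{Rem}(\mathcal D).\end{aligned} \tag{4}$$
Here $\mathbb E_t$ averages over $J$ at fixed $\mathcal D$, and $\Delta_r(\xi):=\int(x-\xi)^r(p_1-p_0)(dx)$. This polynomial vanishes for $r<k$ and equals $\Delta$ for $r=k$. The remainder satisfies
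$$\sum_{\mathcal D}|\mathrm{Rem}(\mathcal D)|\le Cn^2(N/n)^{k+1/2}\le Cn^{-1/k}.$$

### C. Elimination of the local-field terms

With $\zeta_e:=\eta_i\eta_j-\chi_{ij}$, we have
$$f_e=m_j\eta_i+m_i\eta_j+\zeta_e. \tag{5}$$
The first two terms produce covariances of order one between adjacent edges. For $k=4$, Eq. (2) then gives a bound of order $N^4/n$, whereas we need $N^4/n^2$. We remove these terms by integration by parts.

Split the sites into $2k$ blocks $B_s$ of size $n/(2k)+O(1)$. Fix $e=\{i,j\}$. For $u\in e$, define
$$D_{u,s}:=\frac1{\bar m|B_s|}\sum_{l\in B_s\setminus e}\frac{\partial}{\partial J_{ul}},\qquad z_{u,s}:=\frac1{b\,\bar m|B_s|}\sum_{l\in B_s\setminus e}\rho(\xi_{ul}),$$
where $\rho$ is the score of $p_t$. If $F$ is bounded and has bounded derivatives in these couplings, then
$$\mathbb E_t[D_{u,s}F]=\mathbb E_t[z_{u,s}F]. \tag{6}$$
The summands of $z_{u,s}$ are independent and centered, so $z_{u,s}\prec1$. Different pairs $(u,s)$ involve disjoint sets of couplings, none containing $J_e$.

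Put $y_s:=(\bar m|B_s|)^{-1}\sum_{l\in B_s\setminus e}S_l$. Lemma 1 gives $y_s-1\prec n^{-1/2}$, and therefore
$$g_{u,s}:=D_{u,s}\ln P(S\mid J)=S_uy_s-\langle S_uy_s\rangle=\eta_u+O_\prec(n^{-1/2}). \tag{7}$$

Let $\mathcal A$ be the algebra of expressions generated by $S_i,S_j,y_1,\dots,y_{2k}$ and the operation $\langle\cdot\rangle$. Let $\mathcal A_0$ be the subalgebra generated by the Gibbs averages. Each expression is bounded uniformly in $n$, $e$, and $J$. Both algebras are closed under $\partial_e$ and $D_{u,s}$.

A *term of order $\ell\le2k$* is an expression $wU(f_1,\dots,f_\ell)$ with kernels in $\mathcal A$. Its weight $w$ is a polynomial over $\mathcal A_0$ in $\xi_e$ and in those $z_{u,s}$ with $s>\ell$; thus $w\prec1$. A kernel is *small* if it is $O_\prec(n^{-1/2})$. A term is *reduced* if each of its kernels is either $\zeta_e$ or small.

**Lemma 4.** *For each term $F$, there is a finite sum $F'$ of reduced terms of no greater order such that $\mathbb E_t[LF]=\mathbb E_t[LF']$ for every dataset. The expression $F'$ does not depend on $n$ or $e$. If $F=U(f_e,\dots,f_e)$, the terms of top order in $F'$ are $U(\zeta_e,\dots,\zeta_e)$ and terms containing a small kernel.*

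*Proof.* We use induction on $\ell$; terms of order zero are reduced. A kernel $f\in\mathcal A$ is a polynomial over $\mathcal A_0$ in $S_i$, $S_j$, and the $y_s$. Replace each $y_s$ by one, use $S_u^2=1$, and subtract the Gibbs mean. By Eq. (7), this gives
$$f=\alpha_ig_{i,\ell}+\alpha_jg_{j,\ell}+\beta\zeta_e+f^\circ,$$
with $\alpha_i,\alpha_j,\beta\in\mathcal A_0$ and a small kernel $f^\circ\in\mathcal A$. For $f=f_e$, Eq. (5) gives $\beta=1$.

Expand $F$ multilinearly, absorbing the coefficients into the weight. Each resulting term is reduced or contains a kernel $g=g_{u,\ell}$. In the second case, write $D=D_{u,\ell}$ and $z=z_{u,\ell}$. Equations (3) and (6) give
$$\begin{aligned}\mathbb E_t[Lw\,U(f_1,\dots,f_{\ell-1},g)]={}&\mathbb E_t[L(zw-Dw)\,U(f_1,\dots,f_{\ell-1})]\\&-\sum_{s<\ell}\mathbb E_t[Lw\,U(\dots,Df_s+gf_s,\dots)].\end{aligned}$$
The operator $D$ does not act on $\xi_e$ or on the variables $z_{u',s}$, $s>\ell$, already present in $w$. The right-hand side therefore consists of terms of order $\ell-1$. ∎

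### D. Evaluation of the reduced terms

Define
$$\Psi:=\frac{\Delta b^k}{k!}\sum_eU(\zeta_e,\dots,\zeta_e),$$
where each U-statistic has order $k$.

**Proposition 5.** *If $\lambda_n$ is bounded, then $\|\Psi\|_2^2\le C\lambda_n$. Moreover, for each $t$,*
$$\sum_{\mathcal D}\big|\partial_tP_t(\mathcal D)-\mathbb E_t[L\Psi]\big|\to0,$$
*and this sum is bounded uniformly in $n$ and $t$.*

*Proof.* For each of the following three families, the Gram matrix $(\langle f^ef^{e'}\rangle)_{e,e'}$ has bounded entries and Frobenius norm $O_\prec(n)$.

- For $\zeta_e$, the matrix is dominated in the positive semidefinite order by that of $\eta_i\eta_j$. The squared Frobenius norm of the latter is at most $\langle(\eta^1\cdot\eta^2)^4\rangle\prec n^2$.
- For a small kernel, every entry is $O_\prec(1/n)$.
- For the two-sample kernel $\eta_i\otimes\eta_j$, needed in Sec. III E, the entries are $\chi_{ii'}\chi_{jj'}$. The norm is at most $\operatorname{tr}\chi^2=\langle(\eta^1\cdot\eta^2)^2\rangle\prec n$.

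Suppose that the product in Eq. (2) consists of $d$ such Gram matrices and that $w_e\prec\omega$. The Cauchy–Schwarz inequality bounds the expectation of the double sum by
$$Cn^{3+\varepsilon}\omega^2\quad(d=1),\qquad Cn^{2+\varepsilon}\omega^2\quad(d\ge2). \tag{8}$$
If $d\ge3$ and one kernel is small, we gain a further factor $1/n$. For $\Psi$, the weights are constant and no factor $n^\varepsilon$ arises, so $\|\Psi\|_2^2\le C\lambda_n$.

Apply Lemma 4 to Eq. (4). Since $\sum_{\mathcal D}|\mathbb E_t[LF]|\le\|F\|_2$, it suffices to bound second moments. Consider $b^r\sum_eF_e$, where $F_e$ is a reduced term of order $\ell\le r$.

| Case | Second moment, up to a constant |
|---|---|
| $\ell=1$ | $n^{3-k+\varepsilon}N$ |
| $\ell\ge2$, $(r,\ell)\ne(k,k)$ | $n^{2-r+\varepsilon}N^\ell\le Cn^{-2/k+\varepsilon}$ |
| $r=\ell=k$, with a small kernel | $n^{-1+\varepsilon}$ |
| $\ell=0$, $r\ge5$ | $n^{4-r}$ |

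All these bounds tend to zero. Apart from $\Psi$, only $b^4\sum_ew_e$ remains, and it occurs only when $k=4$.

By Lemmas 1 and 2, each element of $\mathcal A_0$ is a fixed polynomial in $m_i,m_j$ up to $O_\prec(n^{-1/2})$. For disjoint edges $e,e'$, delete $A=e\cup e'$ and omit the sites of $A$ from the sums $z_{u,s}$. With the same error, $w_e$ is then a polynomial in $\tanh h_u$ and $z_{u,s}$ for $u\in e$, and likewise for $e'$.

Given the remaining system, the four vectors $(h_u,(z_{u,s})_s)$, $u\in A$, are independent. They satisfy Lyapunov's central limit theorem. Their limiting covariance is deterministic, because Lemma 1 gives
$$b^2|m^0|^2\to\gamma q,\qquad |B_s|^{-1}\sum_{l\in B_s\setminus A}m_l^0\to\bar m.$$
All moments are bounded, so $\operatorname{Cov}(w_e,w_{e'})\to0$ uniformly over disjoint pairs. Thus $b^4\sum_ew_e$ differs from its mean by $o(1)$ in $L^2$. Finally, sum Eq. (4) over $\mathcal D$. The left-hand side sums to zero and $\Psi$ is centered, so this mean also tends to zero. ∎

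### E. Proof of Theorem 1

Part (i) follows by integrating Proposition 5 over $t$.

For part (ii), we replace $\Psi$ by a function of the data. Put
$$Y:=\Delta b^k\binom Nk\sum_eX_e=(\Theta+o(1))\,T.$$
For two samples, the second marked by primes,
$$\tfrac12(S_i-S_i')(S_j-S_j')=\chi_{ij}+\tfrac12(\zeta_e+\zeta_e')-\tfrac12(\eta_i\eta_j'+\eta_i'\eta_j).$$
Consequently,
$$X_e=\sum_{k_1+k_2+k_3=k}\frac{(-1)^{k_3}k!}{k_1!\,k_2!\,k_3!}\ \chi_{ij}^{k_1}\ \frac{U(\zeta_e^{\otimes k_2},\eta_i^{\otimes k_3},\eta_j^{\otimes k_3})}{(N)_{k_2+2k_3}},$$
where tensor powers denote repeated arguments and $(N)_\ell$ is a falling factorial.

The term $k_2=k$ contributes exactly $\Psi$ to $Y$. By Lemma 3, the contribution of $k_1=k$ tends to $\Theta W_{p_t}$ in $L^2$. For every other term, use Eqs. (2) and (8) with $\omega=n^{-k_1/2}$. Its contribution has second moment at most
$$Cn^\varepsilon(N/n)^{k_1}N^{-k_3}\quad(k_2+k_3\ge2),\qquad Cn^{1+\varepsilon}(N/n)^{k-1}\quad(k_2+k_3=1).$$
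Both bounds tend to zero, because $N\asymp n^{1-2/k}$ and $k_1+k_3\ge1$.

The function $W_{p_t}$ is affine in $t$, with slope $a_k^2\gamma^{k/2}\Delta$. Hence $\Lambda:=Y-\Theta W_{p_0}$ satisfies $\|\Lambda-t\sigma^2-\Psi\|_2\to0$ under $p_t$, with a bound uniform in $t$. In particular, $\Lambda$ is tight under each $P_t$. Proposition 5 and dominated convergence give
$$\int_0^1\sum_{\mathcal D}\big|\partial_tP_t-(\Lambda-t\sigma^2)P_t\big|\,dt\to0.$$

On $\{|\Lambda|\le K\}$, the integrating factor $e^{-t\Lambda+t^2\sigma^2/2}$ is bounded above and below. Therefore, for every $K$ and $t$,
$$\sum_{\mathcal D:\,|\Lambda|\le K}\big|P_t-e^{t\Lambda-t^2\sigma^2/2}P_0\big|\to0. \tag{9}$$
Tightness and Eq. (9) at $t=1$ prove Eq. (1).

They also show that every subsequential limit law of $\Lambda$ under $P_0$ has Laplace transform $e^{t^2\sigma^2/2}$ for $t\in[0,1]$. By analytic continuation, this law is $\mathcal N(0,\sigma^2)$. Equation (9) then gives $\mathcal N(\sigma^2,\sigma^2)$ under $P_1$. The total variation distance is the $P_0$-expectation of $(1-P_1/P_0)_+$, which converges to $2\Phi(\sigma/2)-1$.

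For part (iii), discard samples to reach any fixed $\lambda$. This cannot increase the distance, and we let $\lambda\to\infty$ in part (ii). ∎

### F. Selection between Gaussian and Laplace priors

The standardized Laplace law has fourth moment six, so $k=4$ and $\Delta=3$. Under (RS), with $H\ne0$ and $N/\sqrt n\to c>0$, Theorem 1 gives
$$\ln\frac{P_{\rm Laplace}(\mathcal D)}{P_{\rm Gauss}(\mathcal D)}=\frac{\gamma^2c^4}{16}\,(T-T_*)+o(1),$$
where
$$T_*:=3\gamma^2a_4^2\Big(\frac1{(1-\gamma a_2)^2}+\frac12\Big),\qquad \sigma=\frac{\sqrt3}4\,\gamma^2c^2\,\mathbb E\,\mathrm{sech}^8h.$$
This yields the following procedure for given $H$ and $\gamma$.

**Algorithm 1.**

1. For each $i<j$, count the four possible values of $(S_i,S_j)$ in the dataset.
2. Evaluate $X_{ij}$, which is a polynomial of degree at most eight in these counts, and form $T$.
3. Select the Laplace prior if $T>T_*$, and the Gaussian prior otherwise.

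The cost is $O(n^2N)$. Both error probabilities tend to $\Phi(-\sigma/2)$, and no test has a smaller limiting sum of errors.

When $N=o(\sqrt n)$, every estimator has asymptotically the same law under the two priors. Under (RS), this accounts for the agreement reported in Ref. [2] for nonzero fields, where $N=O(1)$ was used.

## IV. Summary and Discussions

In a nonzero field and under (RS), the Gaussian and Laplace evidences are equivalent exactly when $N=o(\sqrt n)$. For regular priors in general, $N=n^a$ samples with $0<a<1$ detect a first moment discrepancy of order $k<2/(1-a)$ and miss one of order $k>2/(1-a)$. At small $\gamma$, Theorem 2 shows that the vanishing third moment cannot be dropped.

Several problems remain. The first is the spin-glass phase, where Lemma 1 fails. The second is to treat priors without a density, for which Eq. (6) is unavailable. The third is to find the limiting Bayes factor for skewed priors. Finally, we compared the evidences at the true $H$ and $\gamma$; we have not analyzed their ratio after separate maximization over these hyperparameters.

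## Appendix A: Concentration Estimates

We prove Lemma 1 and an inequality that is used again in Appendix D.

*Comparison with the Gaussian prior.* Let $F$ be a function of $\ell$ replicas. The derivatives of $\langle F\rangle$ in $J_e$, up to fourth order, are bounded by $C_\ell\langle|F|\rangle$. Changing $J_e$ by $x$ changes $\langle|F|\rangle$ by a factor of at most $e^{2\ell|x|}$.

Suppose that $F\ge0$, $p$ is regular, and $b^2=\gamma/n+O(n^{-2})$. By Taylor expansion at $J_e=0$, replacing one coupling by an $\mathcal N(0,\gamma/n)$ variable multiplies $\mathbb E\langle F\rangle$ by $1+O(n^{-2})$. After all replacements,
$$\mathbb E_p\langle F\rangle\le C\,\mathbb E_{\rm Gauss}\langle F\rangle. \tag{A1}$$
Thus (RS) gives $R_{12}-q\prec n^{-1/2}$. The variables $\eta^1\cdot\eta^2$ and $m\cdot\eta^1$ are conditional averages of $(S^1-S^3)\cdot(S^2-S^4)$ and $S^2\cdot(S^1-S^3)$. Jensen's inequality gives their bounds.

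*Interpolation at one site.* Now let $p$ be merely standardized, let $b^2=\gamma/n$, and put $\nu:=\mathbb E_p\langle\cdot\rangle$. Define $\nu_\tau$ by giving site $n$ Gaussian couplings of variance $\tau\gamma/n$ and an additional Gaussian field of variance $(1-\tau)\gamma q$. Gaussian integration by parts, as in Ref. [8, Sec. 1.6], gives
$$\frac{d}{d\tau}\nu_\tau(F)=\gamma\sum_{a<a'\le\ell+2}c_{aa'}\,\nu_\tau\big(FS_n^aS_n^{a'}(R^-_{aa'}-q)\big). \tag{A2}$$
Here $R^-$ omits site $n$, and the coefficients depend only on $\ell$. This formula uses no property of the other couplings.

By Gronwall's inequality, $\nu_\tau(|F|)\le e^{K\gamma}\nu_1(|F|)$, where $K$ denotes constants depending only on $\ell$. Replacing the $n-1$ couplings of site $n$ one at a time, with two matching moments, gives
$$|\nu(F)-\nu_1(F)|\le Cn^{-1/2}\nu(|F|).$$
Hölder's inequality therefore yields, for large $n$ and with norms taken under $\nu$,
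$$|\nu(F)-\nu_0(F)|\le\|F\|_{r/(r-1)}\big(K\gamma e^{K\gamma}\|R_{12}-q\|_r+Cn^{-1/2}\big). \tag{A3}$$

Let $f_i:=f(S_i^1,\dots,S_i^\ell)$ satisfy $\nu_0(f_n)=0$, and put $\bar f:=n^{-1}\sum_if_i$. For even $r$, exchangeability gives $\nu(\bar f^{\,r})=\nu(f_n\bar f^{\,r-1})$. Replacing $\bar f$ on the right by $\bar f-f_n/n$ costs at most $Cn^{-1}(\|\bar f\|_r+n^{-1})^{r-2}$. The resulting function has zero mean under $\nu_0$, where site $n$ is decoupled. Apply Eq. (A3), and divide by $\|\bar f\|_r^{r-1}$ if $\|\bar f\|_r>n^{-1/2}$. This gives
$$\|\bar f\|_r\le K\gamma e^{K\gamma}\|f\|_\infty\|R_{12}-q\|_r+Cn^{-1/2}. \tag{A4}$$

Take $f=S^1-\bar m$ and the Gaussian prior. Together with Eq. (A1), this proves $\sum_i(S_i-\bar m)\prec\sqrt n$. Given the total magnetization, exchangeability makes the spins in $B$ a sample without replacement. Hoeffding's inequality completes the proof of Lemma 1. ∎

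## Appendix B: Derivation of the Cavity Formula

We prove Lemma 2. Suppose that $F_B$ depends only on the independent variables $(x_l)_{l\in B}$ and has mean zero in each of them. For $r\ge2$,
$$\Big\|\sum_BF_B\Big\|_r^2\le\sum_B(r-1)^{|B|}\|F_B\|_r^2. \tag{B1}$$
This follows, one coordinate at a time, from the inequality $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$ for $\mathbb E[Y\mid X]=0$ [12]. We apply it conditionally on the system with $A$ deleted.

Fix the spins in $A$ and put $x_l:=\sum_{u\in A}S_uJ_{ul}$. Until the last paragraph, all Gibbs quantities refer to the system with $A$ deleted. We claim that
$$\ln\langle e^{x\cdot S}\rangle=x\cdot m+\tfrac12x^\top\chi x+O_\prec(n^{-3/4}). \tag{B2}$$

Write $e^{x_lS_l}=c_l(1+\theta_l\eta_l)$, where $c_l:=\cosh x_l+m_l\sinh x_l$ and $\theta_l:=\sinh x_l/c_l$. Since the $x_l^3$ are independent and centered,
$$\sum_l\ln c_l=x\cdot m+\tfrac12\sum_l\chi_{ll}x_l^2+O_\prec(1/n).$$
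It remains to evaluate $\Xi:=\langle\prod_l(1+\theta_l\eta_l)\rangle$.

Taylor expansion gives $\bar\theta_l:=\mathbb E_x\theta_l=-m_l|A|b^2+O(n^{-2})$. Put
$$\tilde\theta_l:=\theta_l-\bar\theta_l,\qquad V:=\prod_l(1+\bar\theta_l\eta_l),\qquad\hat\eta_l:=\frac{\eta_l}{1+\bar\theta_l\eta_l}=\eta_l+O(1/n).$$
We have $\ln V=-|A|b^2\,m\cdot\eta+O(1/n)$. Thus $V$ is bounded, $V-1\prec n^{-1/2}$, and $\langle V\rangle-1\prec1/n$. With a subscript $B$ denoting a product over $B$,
$$\Xi=\sum_B\tilde\theta_B\langle V\hat\eta_B\rangle,\qquad\|\tilde\theta_l\|_r\le C_rn^{-1/2}.$$

For bounded real numbers $\pi_l$, let $Q:=|\sum_l\pi_l|/n+n^{-1/2}$. The inequality $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ shows that $\prod_l(1+z\pi_l/n)$ is bounded on $|z|=1/(\delta Q)$, for each fixed $\delta>0$. Cauchy's estimate gives
$$n^{-\ell}\Big|\sum_{|B|=\ell}\pi_B\Big|\le C_\delta(\delta Q)^\ell. \tag{B3}$$

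Write $\langle V\hat\eta_B\rangle^2$ with two replicas, and take $\pi_l=\hat\eta_l^1\hat\eta_l^2$. Then $Q$ is bounded and $Q\prec n^{-1/2}$. Choosing $\delta$ small, we obtain for any fixed $C$
$$\sum_{|B|\ge3}(C/n)^{|B|}\langle V\hat\eta_B\rangle^2\le C'\langle Q^3\rangle\prec n^{-3/2}.$$
By Eq. (B1), the terms with $|B|\ge3$ contribute $O_\prec(n^{-3/4})$ to $\Xi$.

For $|B|=\ell\in\{1,2\}$, we have $\langle V\hat\eta_B\rangle=\langle\eta_B\rangle+\langle(V-1)\eta_B\rangle+O(1/n)$. Equation (B3) gives
$$n^{-\ell}\sum_{|B|=\ell}\langle(V-1)\eta_B\rangle^2\prec n^{-1-\ell/2}.$$
These coefficients may therefore be replaced by $\langle\eta_B\rangle$, with error $O_\prec(n^{-3/4})$. Since $\tilde\theta_l-x_l$ is centered and $O_\prec(1/n)$, and $\operatorname{tr}\chi^2\prec n$, Eq. (B1) now gives
$$\Xi-1=\sum_{l<l'}\chi_{ll'}x_lx_{l'}+O_\prec(n^{-3/4})\prec n^{-1/2}.$$
Jensen's inequality and $c_l\le e^{m_lx_l+x_l^2/2}$ imply $\Xi\ge e^{-|x|^2/2}$. Hence $|\ln\Xi-(\Xi-1)|\le C(1+|x|^2)(\Xi-1)^2$, which proves Eq. (B2).

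The marginal law of the spins in $A$ is consequently proportional to
$$\exp\Big(\sum_uh_uS_u+\sum_{u<u'}K_{uu'}S_uS_{u'}+O_\prec(n^{-3/4})\Big),$$
where $K_{uu'}:=J_{uu'}+\mathbf J_u^\top\chi^0\mathbf J_{u'}\prec n^{-1/2}$. Its means and covariances have bounded first and second derivatives in the logarithmic weights. Expanding around the product measure with fields $h_u$ proves Lemma 2. ∎

## Appendix C: Moments of the Spin Covariances

We prove Lemma 3. Fix $A$ with $|A|\ge4$. We first show that the joint moments of $\sqrt n\chi_{uu'}$, for distinct $u,u'\in A$, agree up to $o(1)$ with those of
$$\Gamma_{uu'}:=\mathrm{sech}^2\tilde h_u\,\mathrm{sech}^2\tilde h_{u'}\,\big(\sqrt\gamma\,\xi_{uu'}+\gamma n^{-1/2}\mathbf G_u^\top\chi^0\mathbf G_{u'}\big). \tag{C1}$$
Here the $\tilde h_u$ are copies of $h$ and the $\mathbf G_u$ are standard Gaussian vectors. They are independent of each other, of the $\xi_{uu'}$, and of $\chi^0$.

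Start from Lemma 2 and replace the entries of the $\mathbf J_u$ by Gaussians, one at a time. The variables $h_u$ and $\sqrt n\,\mathbf J_u^\top\chi^0\mathbf J_{u'}$ are affine in each entry. Their slopes are $O_\prec(1)$, because Lemma 2 gives $\sum_{l'}(\chi^0_{ll'})^2\prec1$. Each of the $O(n)$ replacements thus changes a joint moment by $O(n^{-3/2})$.

Next, in the bilinear forms, resample the component of each Gaussian row along $m^0$. This makes them conditionally independent of the $h_u$. The error is $O_\prec(n^{-1/4})$, since $|m^0|^2/n=q+O_\prec(n^{-1/2})$ with $q>0$, and
$$|\chi^0m^0|^2=\big\langle(m^0\cdot\eta^1)(m^0\cdot\eta^2)(\eta^1\cdot\eta^2)\big\rangle^0\prec n^{3/2}.$$
This justifies Eq. (C1). The same Gaussian replacement, applied to two magnetizations, gives $n^{-1}\sum_i\chi_{ii}^2\to a_2$ in $L^2$.

Put $F_2:=\operatorname{tr}\chi^2/n$ and $F_4:=\operatorname{tr}\chi^4/n^2$; both are $O_\prec(1)$. Terms with repeated indices contribute $O_\prec(n^{-1/2})$ to $F_4$. Evaluating $\mathbb E\Gamma_{12}^2$, $\operatorname{Cov}(\Gamma_{12}^2,\Gamma_{34}^2)$, and $\mathbb E\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}$ gives, respectively,
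$$\begin{aligned}\mathbb EF_2-v&=(\gamma a_2)^2(\mathbb EF_2^0-v)+o(1),\\ \operatorname{Var}F_2&=(\gamma a_2)^4\operatorname{Var}F_2^0+o(1),\\ \mathbb EF_4&=(\gamma a_2)^4\,\mathbb EF_4^0+o(1).\end{aligned}$$
The first line uses $v=a_2+\gamma a_2^2+\gamma^2a_2^2v$.

Each relation has the form $y=\kappa y^0+o(1)$, where $0<\kappa<1$ does not depend on $|A|$. Let $y^{(8)}$ be the value after eight sites are deleted. Deleting them at once gives $y=\kappa y^{(8)}+o(1)$. Deleting them in two groups of four gives $y=\kappa^2y^{(8)}+o(1)$. Hence $y\to0$.

Thus $F_2\to v$ and $F_4\to0$ in probability, and the same holds after deleting sites. Given $\chi^0$, the variable $|\chi^0\mathbf G_u|^2/n$ has mean $F_2^0$ and variance $2F_4^0$, up to factors $1+O(1/n)$. It therefore tends to $v$. Consequently, $\Gamma_{12}$ and $\Gamma_{34}$ converge, with all joint moments, to independent copies of
$$\mathrm{sech}^2\tilde h_1\,\mathrm{sech}^2\tilde h_2\,(\sqrt\gamma\,\xi+\gamma\sqrt v\,G).$$
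By exchangeability, the average in Lemma 3 has mean tending to $W_p$ and variance tending to zero. ∎

## Appendix D: Skewed Priors

We prove Theorem 2, using the notation of Appendix A. Let $\kappa_3$ be the third moment of $p$. Apply Eq. (A4) with $f=S^1S^2-q$. For $\gamma$ below a universal constant, it gives $R_{12}-q\prec n^{-1/2}$. It follows that $\bar f\prec n^{-1/2}$ for every $f$ allowed in Eq. (A4).

Choose a nonconstant $\varphi(x)=\sum_{j=0}^3c_j\tanh^jx$ such that
$$\mathbb E\varphi(h)=\mathbb E\varphi'(h)=\mathbb E\varphi''(h)=0.$$
Then $\mathbb E\varphi'''(h)\ne0$. Otherwise, Gaussian integration by parts would make $\varphi'(h)$ orthogonal to every polynomial in $h$ of degree at most two. This is impossible, because $\varphi'$ is nonzero and changes sign at most twice. Put
$$f:=c_0+c_1S^1+c_2S^1S^2+c_3S^1S^2S^3,$$
so that $\nu_0(f_n)=0$.

In the decoupled system defining $\nu_0$, add a single coupling $J_{nl}=x$. Then
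$$\langle f_n\rangle=\varphi\big(h+\operatorname{artanh}(m_l\tanh x)\big),$$
where $m_l$ is the magnetization at $x=0$ and is independent of $h$. The second and third derivatives at $x=0$ are
$$m_l^2\varphi''(h),\qquad m_l^3\varphi'''(h)+2(m_l^3-m_l)\varphi'(h). \tag{D1}$$

The derivative of $\nu_\tau(f_n)$ at $\tau=0$ is therefore $\frac\gamma2(\mathbb E|m^0|^2/n-q)\,\mathbb E\varphi''(h)=0$. Applying Eq. (A2) twice bounds the second derivative by $O(1/n)$. Hence $\nu_1(f_n)=O(1/n)$.

Now pass from $\nu_1$ to $\nu$ by replacing the couplings $J_{nl}$ one at a time. Each step adds
$$\frac{\kappa_3b^3}6\,\mathbb E\Big[\partial_{nl}^3\langle f_n\rangle\big|_{J_{nl}=0}\Big]+O(n^{-2}).$$
The third derivative is the Gibbs average of a bounded function of six replicas. By the replacement estimate and Eq. (A3), its expectation may be evaluated under $\nu_0$, with error $O(n^{-1/2})$. Equation (A3) and exchangeability also give $\mathbb Em_l^3=\mathbb E\tanh^3h+O(n^{-1/2})$. Summing over $l$ and using Eq. (D1), we obtain
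$$\sqrt n\,\nu(\bar f)\to\frac{\kappa_3\gamma^{3/2}}6\,\mathbb E[\tanh^3h]\;\mathbb E[\varphi'''(h)].$$

This limit is nonzero for $p$, since $H\ne0$, and zero for the Gaussian prior. The statistic $\sqrt n\,\bar f$ depends on three samples and has a bounded second moment under both priors. By the Cauchy–Schwarz inequality, its two means differ by at most $C\|P_p-P_{\rm Gauss}\|_{\rm TV}^{1/2}$. This proves Theorem 2. ∎

## References

[1] D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, Cognitive Science **9**, 147 (1985).

[2] M. Yasuda and T. Obuchi, *Empirical Bayes method for Boltzmann machines*, arXiv:1906.06002.

[3] P. Carmona and Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, arXiv:math/0403359.

[4] A. Auffinger and W.-K. Chen, *Universality of chaos and ultrametricity in mixed p-spin models*, arXiv:1410.8123.

[5] Y.-T. Chen, *Universality of Ghirlanda–Guerra identities and spin distributions in mixed p-spin models*, arXiv:1612.09250.

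[6] Y. R. Pei, *Disorder transfer for the critical SK overlap law*, arXiv:2609.14273.

[7] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Ann. of Math. **171**, 295 (2010).

[8] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

[9] W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).

[10] A. Hanen, Ann. Probab. **35**, 141 (2007).

[11] C. Brennecke, A. Schertzer, and C. Van Dam, *Spin covariance fluctuations in the SK model at high temperature*, arXiv:2404.19122.

[12] E. Rio, J. Theoret. Probab. **22**, 146 (2009).
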